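# Measuring Sample Quality with Kernels at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse multiquadric (IMQ) kernel Stein discrepancy (KSD) is a standard certificate of sample quality. For distantly dissipative targets with Lipschitz score, Gorham and Mackey showed that a KSD of $\varepsilon$ guarantees a bounded Lipschitz error of $O((\log(1/\varepsilon))^{-1/2})$. We prove that the worst-case error has order exactly $1/\log(1/\varepsilon)$, and we identify the best leading constant valid for all such targets. It is $c\gamma_d/2$, where $c$ is the kernel bandwidth and $\gamma_d$ depends only on the dimension, with $\gamma_1=\pi/2$ and $\gamma_d\asymp d$. The constant is attained by every such target on the line, and by Gaussian mixtures in every dimension. Dissipativity is not needed: under mild regularity, the IMQ KSD obeys our bound whenever it detects non-convergence at all. The bound extends to unbounded integrands and, for sufficiently light-tailed targets, to the Wasserstein distance.

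## 1 Introduction

When a sampler is used to approximate expectations under an intractable target $P$, one wants a computable guarantee on the resulting error. Stein discrepancies (Gorham & Mackey, 2015) provide such guarantees without integration under $P$. The kernel Stein discrepancy $\mathcal S$ (Chwialkowski et al., 2016; Liu et al., 2016; Oates et al., 2017) does so in closed form.

Gorham & Mackey (2017), hereafter GM, showed that the choice of kernel is decisive. Their main result, Theorem 8, concerns the IMQ kernel $(c^2+|x-y|^2)^\beta$ with $\beta\in(-1,0)$. If $P$ is distantly dissipative with Lipschitz score, then $\mathcal S(\mu_m)\to0$ forces $\mu_m$ to converge weakly to $P$. Its quantitative form, their Theorem 15, is
$$d_{BL}(\mu,P)=O\Big(\big(\log(1/\mathcal S(\mu))\big)^{-1/2}\Big),\tag{1}$$
with a constant depending on $P$. Later work added kernels (Chen et al., 2018; Huggins & Mackey, 2018), targets (Barp et al., 2024), and modes of convergence (Kanagawa et al., 2025). To our knowledge, (1) remains the best established rate for the IMQ kernel, and no matching obstruction is known.

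We replace (1) by
$$d_{BL}(\mu,P)\le\frac{c\,\gamma_d/2+o(1)}{\log(1/\mathcal S(\mu))}\qquad\text{as }\mathcal S(\mu)\to0.\tag{2}$$
The leading constant depends on neither $P$ nor $\beta$. The bound holds for every regular target for which the KSD detects non-convergence, including targets that are not dissipative. Its order is optimal for each of these targets. Its constant is optimal for each of them when $d=1$, and for each sufficiently analytic one when $d\ge2$.

Section 2 defines the worst-case error certified by a quality measure. Section 3.1 fixes the setting, Section 3.2 states (2) and its extensions, and Section 3.3 gives the matching obstructions. Section 4 works through examples, and Section 5 discusses related and future work. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\langle x\rangle=1+|x|$, $B_r$ for the closed centered ball of radius $r$, and $\mu(h)=\int h\,d\mu$. The supremum norm and Lipschitz constant of $h$ are $M_0(h)$ and $M_1(h)$. The Fourier transform is $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$, and the *spectrum* of $f$ is the support of $\hat f$.

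## 2 Error guarantees for quality measures

We measure the error of a probability measure $\mu$ by $\sup_{h\in\mathcal H}|\mu(h)-P(h)|$. The class $\{h:M_0(h)+M_1(h)\le1\}$ gives the bounded Lipschitz metric $d_{BL}$. To allow unbounded integrands, let $d_q$, for $q\in[0,1]$, be the metric given by
$$\mathcal H_q=\{h: M_1(h)\le1,\ |h(x)|\le\langle x\rangle^q\ \text{for all }x\}.$$
We set $d_q(\mu,P)=\infty$ if $\mu$ has no $q$-th moment. We have $d_{BL}\le d_0\le d_q$ and $d_0\le2d_{BL}$. Thus $d_0$ metrizes weak convergence, while $d_1$ is the Wasserstein distance.

The guarantee offered by a quality measure $\mathcal S$ at level $\varepsilon$ is its *worst-case error*
$$\mathcal E_q(\varepsilon)=\sup\{d_q(\mu,P):\mathcal S(\mu)\le\varepsilon\}.$$
We define $\mathcal E_{BL}$ in the same way from $d_{BL}$. Since $\mathcal E_{BL}\le\mathcal E_q$, we bound $\mathcal E_q$ from above and $\mathcal E_{BL}$ from below.

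## 3 Stein's method with band-limited functions

The usual analysis solves a Stein equation and approximates its solution in the kernel's Hilbert space, which brings target-dependent Stein factors into the bound. We proceed differently. Suppose $\mathcal S(\mu)\le\varepsilon$, and take $T$ slightly below $(2/c)\log(1/\varepsilon)$. The argument has three steps.

1. Show that, apart from a negligible mass, $\mu$ has exponential tails.
2. Show that $\mu$, smoothed at scale $1/T$, is within $o(1/T)$ of $P$ in total variation. All dependence on $P$ is confined to terms of this lower order.
3. Bound the smoothing error sharply, by folding small pieces of $\mu$ onto a torus, where they become approximate cubature rules.

### 3.1 Selecting a kernel and a class of targets

Let $P$ have a positive $C^1$ density $p$ on $\mathbb R^d$, with score $b=\nabla\log p$. The Langevin Stein operator is $\mathcal T_Pg=b\cdot g+\nabla\cdot g$. Throughout,
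$$k(x,y)=(c^2+|x-y|^2)^\beta,\qquad c>0,\quad\beta<0.$$
Let $\mathcal K^d$ be the Hilbert space of vector fields whose components lie in the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. The IMQ KSD is
$$\mathcal S(\mu)=\sup_{\|g\|\le1}|\mu(\mathcal T_Pg)|.$$
As in Barp et al. (2024), the supremum runs over those $g$ for which the integral is defined in $[-\infty,\infty]$. This is every $g$ when $\mu(|b|)<\infty$, and in particular for finite samples.

**Definition 1** (Regular targets). The target $P$ is *regular* if $P(|x|+|b(x)|)<\infty$ and $b$ is locally Lipschitz with $|\nabla b(x)|\le C\langle x\rangle^a$ almost everywhere, for some $C,a\ge0$.

Let $\mathcal P$ be GM's class of targets: $b$ is Lipschitz, and $(b(x)-b(y))\cdot(x-y)\le-\kappa|x-y|^2$ for some $\kappa>0$ whenever $|x-y|$ is large. Every $P\in\mathcal P$ is regular.

The constant in (2) is the largest error that a positive cubature rule can make on a Lipschitz function if it is exact at all frequencies below one. For a full-rank lattice $\Lambda\subset\mathbb R^d$, put $\Lambda^*=\{\xi:\xi\cdot x\in2\pi\mathbb Z\text{ for all }x\in\Lambda\}$. Write $\bar u$ for the mean of a periodic function $u$.

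**Definition 2** (Cubature constant). The constant $\gamma_d$ is the supremum of $\nu(u)-\bar u$ over all lattices $\Lambda$, all $\Lambda$-periodic $u$ with $M_1(u)\le1$, and all probability measures $\nu$ on $\mathbb R^d/\Lambda$ such that $\hat\nu(\xi)=0$ for every $\xi\in\Lambda^*$ with $0<|\xi|<1$.

**Proposition 3** (Size of the cubature constant). *We have $\gamma_1=\pi/2$, and $d/e\le\gamma_d\le2j_{d/2-1}$ for every $d$. Here $j_\nu$ is the first positive zero of the Bessel function $J_\nu$.*

The proof is in Appendix B. The upper bound is $(1+o(1))d$ as $d\to\infty$.

### 3.2 Lower bounding the kernel Stein discrepancy

Our main theorem shows that qualitative convergence control always upgrades to (2).

**Theorem 4** (IMQ KSD detects non-convergence at a universal rate). *Let $P$ be regular and $q\in[0,1]$. The following are equivalent.*

- *(a) $\mathcal S(\mu_m)\to0$ implies $d_q(\mu_m,P)\to0$.*
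- *(b) Some $g_0\in\mathcal K^d$ satisfies $\mathcal T_Pg_0(x)\ge|x|^q$ outside a ball.*
- *(c) $\displaystyle\limsup_{\varepsilon\to0}\ \log(1/\varepsilon)\,\mathcal E_q(\varepsilon)\le c\gamma_d/2$.*

The proof is in Appendix C. The implication from (a) to (b) is an elementary separation argument, and the substance of the theorem is that (b) implies (c). As a lower bound on the KSD, (c) reads
$$\mathcal S(\mu)\ge\exp\Big(-\frac{c\gamma_d/2+o(1)}{d_q(\mu,P)}\Big)\qquad\text{as }d_q(\mu,P)\to0.$$

The next result, proved in Appendix D, verifies (b) directly from the score.

**Proposition 5** (Targets and moments controlled by the IMQ KSD). *Let $P$ be regular, $\alpha,\kappa>0$, and $q\in[0,1]$. Condition (b) holds if $q<\alpha+\beta$ and, outside a ball, either*

- *(i) $b(x)\cdot x\le-\kappa|x|^{1+\alpha}$, or*
- *(ii) $|b(x)|\ge\kappa|x|^\alpha$ and $|\nabla(b/|b|)(x)|\le1/(\kappa|x|)$ almost everywhere.*

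*Conversely, (b) fails if $|b(x)|\le C\langle x\rangle^\alpha$, $\beta>-d/2$, and $q\ge\alpha+\beta$.*

Every $P\in\mathcal P$ satisfies (i) with $\alpha=1$. Condition (ii) does not require the score to point inward. With $\alpha=1$ it holds for every Lipschitz score whose magnitude grows linearly.

### 3.3 Upper bounding the kernel Stein discrepancy

To show that Theorem 4 is sharp, we construct measures whose KSD is as small as their error permits.

**Theorem 6** (The rate and the constant are optimal). *Let $P$ be regular.*

- *(a) We always have $\liminf_{\varepsilon\to0}\log(1/\varepsilon)\,\mathcal E_{BL}(\varepsilon)>0$.*
- *(b) Suppose that $d=1$, or that $|\hat p(\omega)|\le C_se^{-s|\omega|}$ for every $s<c/2$. Then $\liminf_{\varepsilon\to0}\log(1/\varepsilon)\,\mathcal E_{BL}(\varepsilon)\ge c\gamma_d/2$.*

*Both claims remain true if $\mu$ is restricted to equally weighted finite samples.*

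The proof is in Appendix E. Appendix F shows that the local Lipschitz assumption cannot be relaxed to Hölder continuity.

**Proposition 7** (The rate fails for Hölder scores). *For each $\vartheta\in(0,1)$ there is a target on $\mathbb R$ for which $b(x)+x$ is bounded and $\vartheta$-Hölder, and*
$$\limsup_{\varepsilon\to0}\ (\log(1/\varepsilon))^{\vartheta}\,\mathcal E_{BL}(\varepsilon)>0.$$

Theorem 4, Proposition 5, and Theorem 6 together give the sharp form of GM's theorem.

**Corollary 8** (Sharp error for distantly dissipative targets). *Let $P\in\mathcal P$, $\beta\in(-1,0)$, and $0\le q<1+\beta$. Then $\mathcal E_{BL}(\varepsilon)$ and $\mathcal E_q(\varepsilon)$ both have order $1/\log(1/\varepsilon)$. Under either hypothesis of Theorem 6(b),*
$$\mathcal E_{BL}(\varepsilon)\sim\mathcal E_q(\varepsilon)\sim\frac{c\,\gamma_d}{2\log(1/\varepsilon)}.$$
*If instead $d\ge2$ and $1+\beta\le q\le1$, then $\mathcal E_q(\varepsilon)$ does not tend to $0$.*

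## 4 Examples

### 4.1 Univariate targets

For every $P\in\mathcal P$ on the line and every $\beta\in(-1,0)$,
$$\mathcal E_{BL}(\varepsilon)\sim\frac{\pi c}{4\log(1/\varepsilon)}.$$
Asymptotically, one must square the KSD to halve the certified error.

### 4.2 Gaussian mixtures

Consider a finite Gaussian mixture with arbitrary nonsingular covariances. Its score need not be Lipschitz. However, it is a pointwise convex combination of the component scores, and $|\nabla b(x)|=O(\langle x\rangle^2)$. So $P$ is regular and Proposition 5(i) holds with $\alpha=1$. Moreover, $\hat p$ has Gaussian decay.

For the usual choice $c=1$, $\beta=-1/2$, we obtain $\mathcal E_q(\varepsilon)\sim\gamma_d/(2\log(1/\varepsilon))$ for all $q<1/2$. The separation between the modes affects only the lower-order term.

### 4.3 Quartic potentials

Let $-\log p$ be $|x|^4$ plus a polynomial of degree at most three. Proposition 5(i) holds with $\alpha=3$, and shifting the contour shows that $\hat p$ decays faster than any exponential. Hence, for $\beta\in(-2,0)$, the worst-case Wasserstein error is asymptotic to $c\gamma_d/(2\log(1/\varepsilon))$.

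### 4.4 A target that is not dissipative

In polar coordinates $(r,\theta)$ on $\mathbb R^2$, put $\phi=\theta-8\log r$. Let $p\propto e^{-V}$, where $V$ is smooth and equals $r^2(1+\frac12\sin\phi)$ for $r\ge1$. The radial and angular components of $\nabla V$ are
$$r(2+\sin\phi-4\cos\phi)\qquad\text{and}\qquad\tfrac r2\cos\phi.$$
They never vanish together, so $|b(x)|\ge\kappa|x|$ for $|x|\ge1$. The score is also Lipschitz.

Along the spiral $\phi=0$ we have $b(x)\cdot x=2|x|^2$, so no radial dissipativity condition holds. Nevertheless, Proposition 5(ii) and Theorem 4 give (2) for all $\beta\in(-1,0)$.

## 5 Related and future work

The closest result is (1), which we quote from the revised arXiv text of GM. As we recall it, an earlier version stated the order $1/\log(1/\mathcal S)$ with a target-dependent constant; the revised text claims only (1). GM's Theorem 11 gives the order $1/\log(1/\mathcal S)$ when $d=1$, for a weaker metric defined by analytic test functions.

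Huggins & Mackey (2018, Theorem B.1) bound $d_{BL}$ for tilted kernels $A(x)\Psi(x-y)A(y)$ with $1/A\in L^2$, a condition that excludes the IMQ kernel itself. Kanagawa et al. (2025) obtain Wasserstein bounds for kernels built from the Matérn family, and show that standard KSDs can fail to control moments. Barp et al. (2024) prove convergence control under generalized dissipativity. They admit rougher scores than we do, but give no rate. Liu et al. (2026) survey the area. For maximum mean discrepancies, Vayer & Gribonval (2023) study Hölder-type comparisons with Wasserstein distances and obstructions to them.

Several of our tools are borrowed.

- Coercive functions and band-limited smoothing appear in GM (Lemmas 12, 16, and 17). Condition (b) is a relative of the tightness condition of Barp et al. (2024).
- Lemma 11 adapts the Lyapunov proof of Cheeger's inequality by Bakry et al. (2008).
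- The commutator estimate in Lemma 12 is in the style of DiPerna & Lions (1989).
- Finiteness of $\gamma_d$ is a Fourier smoothing inequality of the kind studied by Steinerberger (2021) and Borda (2021). Our upper bound on it uses the kernel of Yudin (1976).
- Appendix E uses the cubature argument of Tchakaloff (1957) and Ehrenpreis's cutoff functions (see Hörmander, 1990).

Three questions remain open here. We do not know the value of $\gamma_d$ for $d\ge2$. We do not know whether the constant $c\gamma_d/2$ is attained by every non-analytic target when $d\ge2$. Finally, our $o(1)$ term depends on $P$ and is not explicit, so a numerical guarantee at a fixed $\varepsilon$ would need further work.

## A Additional appendix notation and kernel facts

Constants $C$ may change from line to line. We write $\varphi_T(x)=T^d\varphi(Tx)$. Let $\mathcal B$ be the set of real Schwartz functions with spectrum in $B_1$.

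Fix a radial Schwartz probability density $\rho$ with spectrum in $B_{1/2}$ and $\rho(0)>0$. One may take the normalized square of the Fourier transform of a nonnegative radial bump supported in $B_{1/4}$.

Writing $k$ as a scale mixture of Gaussians gives $k(x,y)=\int e^{i\omega\cdot(x-y)}\lambda(|\omega|)\,d\omega$, where
$$\lambda(r)=\frac1{\Gamma(-\beta)}\int_0^\infty t^{-\beta-1}(4\pi t)^{-d/2}e^{-c^2t-r^2/(4t)}\,dt.$$
The function $\lambda$ is positive and decreasing, and $\lambda(|\cdot|)$ is integrable. It is a multiple of $r^{-\beta-d/2}K_{\beta+d/2}(cr)$, where $K_\nu$ is the modified Bessel function (Wendland, 2004, Theorem 8.15). We have
$$\log\lambda(r)=-cr+O(\log r)\quad(r\to\infty),\qquad\lambda(r)\ge C_A^{-1}r^{-d-2\beta}\quad(0<r\le A).\tag{3}$$
The first estimate follows from $K_\nu(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$. The second follows by restricting the integral to $t\in[r^2,2r^2]$.

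**Lemma 9** (Kernel facts). *Let $0<s<c/2$.*

1. *Each $g\in\mathcal K^d$ is smooth, and its derivatives of order $j$ along unit vectors are bounded by $C_s\,j!\,s^{-j}\|g\|$.*
2. *A Schwartz field $G$ with spectrum in $B_T$ satisfies $\|G\|\le\lambda(T)^{-1/2}\|G\|_{L^2}$. Schwartz fields with compact spectrum are dense in $\mathcal K^d$.*
3. *Suppose $f$ is locally Lipschitz, and $f$, $bf$, and $J=\nabla f-bf$ are integrable. Then $\int f\,\mathcal T_Pg=-\int g\cdot J$ for all $g\in\mathcal K^d$. If $f$ is the density of $\mu$, then $\mathcal S(\mu)^2\le\int|\hat J(\omega)|^2\lambda(|\omega|)\,d\omega$. In particular, $\mathcal S(P)=0$ when $P(|b|)<\infty$.*
4. *If $|\hat f(\omega)|\le Ae^{-s|\omega|}$, then $\int|\hat f(\omega-\xi)|^2\lambda(|\omega|)\,d\omega\le C_sA^2e^{-2s|\xi|}$.*

*Proof.* The elements of $\mathcal K^d$ are the real fields $g(x)=\int e^{i\omega\cdot x}v(\omega)\lambda(|\omega|)\,d\omega$ with $\|g\|^2=\int|v|^2\lambda<\infty$. By (3), $\int e^{2s|\omega|}\lambda(|\omega|)\,d\omega<\infty$. This gives claim 4. It also gives claim 1, by Cauchy–Schwarz and $|\omega|^j\le j!\,s^{-j}e^{s|\omega|}$.

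Claim 2 follows from Plancherel's theorem and the density of $C_c^\infty(\mathbb R^d\setminus\{0\})$ in $L^2(\lambda)$.

For claim 3, the field $fg$ lies in $W^{1,1}$, so its divergence $f\,\mathcal T_Pg+g\cdot J$ integrates to zero. The bound on $\mathcal S(\mu)$ then follows from Cauchy–Schwarz. ∎

## B Proof of Proposition 3: Size of the cubature constant

Let $(\Lambda,\nu,u)$ be as in Definition 2.

**Upper bound.** Let $\psi$ be the first Dirichlet eigenfunction of $B_{1/2}$, normalized in $L^2$ and extended by zero. Let $Y$ have density $(2\pi)^{-d}|\hat\psi|^2$. Its characteristic function is the autocorrelation of $\psi$, which vanishes for $|\xi|\ge1$. Also $\mathbb E|Y|^2=\int|\nabla\psi|^2=4j_{d/2-1}^2$.

If $X\sim\nu$ is independent of $Y$, every nonzero Fourier coefficient of $X+Y$ vanishes, so $X+Y$ is uniform on the torus. Hence $\nu(u)-\bar u\le\mathbb E|Y|\le2j_{d/2-1}$.

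**Upper bound for $d=1$.** Let $\Lambda=L\mathbb Z$, and let $W$ be the $L$-periodic function equal to $\frac12-x/L$ on $(0,L)$. Then $u-\bar u=u'*W$, where the convolution is over one period.

Favard's theorem (DeVore & Lorentz, 1993, Chapter 7) provides, for each $n\ge1$, an $L$-periodic trigonometric polynomial $t$ of degree less than $n$ with $\int_0^L|W-t|=L/(4n)$. Take $n=\lceil L/2\pi\rceil$. Then $u'*t$ has mean zero and frequencies of modulus less than one, so $\nu(u'*t)=0$. Therefore
$$\nu(u)-\bar u=\nu\big(u'*(W-t)\big)\le L/(4n)\le\pi/2.$$

**Lower bound.** Let $V_d$ be the volume of $B_1$. There is a lattice $\Lambda^*$ of covolume at most $V_d/2$ with no nonzero point in the open unit ball. For $d\ge2$ this is the Minkowski–Hlawka theorem (Cassels, 1959, Chapter VI), and for $d=1$ we take $\mathbb Z$.

Then $\nu=\delta_0$ and $u=-\operatorname{dist}(\cdot,\Lambda)$ are admissible. The Voronoi cell of $\Lambda$ has volume at least $2(2\pi)^d/V_d$. Among sets of a given volume, the centered ball minimizes the mean of $|x|$. Thus
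$$\gamma_d\ge\frac d{d+1}\,2\pi\,(2/V_d^2)^{1/d}.$$
For $d=1$ this equals $\pi/2$. In general, Stirling's bound gives $V_d^{-2/d}\ge(\pi d)^{1/d}d/(2\pi e)$. Since $(2\pi d)^{1/d}\ge1+1/d$, we obtain $\gamma_d\ge d/e$. ∎

## C Proof of Theorem 4: IMQ KSD detects non-convergence at a universal rate

Clearly (c) implies (a).

**Proof that (a) implies (b).** Let $\Xi(x)\in\mathcal K^d$ represent the bounded functional $g\mapsto\mathcal T_Pg(x)$. For $R\ge2$, let $\mathcal C_R$ be the closed convex hull of $\{|x|^{-q}\Xi(x):|x|\ge R\}$. If some $\mathcal C_R$ omits $0$, its element $g$ of least norm satisfies $\mathcal T_Pg(x)\ge\|g\|^2|x|^q$ for $|x|\ge R$. This gives (b).

Otherwise, for each $R$ there is a finitely supported positive measure $\sigma_R$ on $\{|x|\ge R\}$ with $\sigma_R(|x|^q)=1$ and $\|\sigma_R(\Xi)\|\le1/R$. Its mass $m_R$ is at most one. The probability measure $\mu_R=(1-m_R)P+\sigma_R$ satisfies $\mathcal S(\mu_R)\le1/R$.

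The function $h_R(x)=\min\{(|x|-R/2)_+,|x|^q\}$ lies in $\mathcal H_q$ and is at least $|x|^q/2$ for $|x|\ge R$. Hence $d_q(\mu_R,P)\ge\frac12-P(h_R)\to\frac12$, which contradicts (a).

**Proof that (b) implies (c).** After rescaling $g_0$, we may assume that $\mathcal T_Pg_0(x)\ge\langle x\rangle^q$ for $|x|\ge R_0$, where $R_0\ge1$.

Fix $\eta\in(0,1)$. Take any positive $\varepsilon_n\to0$, any $\mu_n$ with $\mathcal S(\mu_n)\le\varepsilon_n$, and any $h_n\in\mathcal H_q$. Put
$$T_n=(1-\eta)\frac2c\log\frac1{\varepsilon_n}.$$
Since $\mathcal H_q$ is symmetric and $\eta$ is arbitrary, it suffices to show that $\mu_n$ has a finite $q$-th moment and that
$$\limsup_n\ T_n\big(\mu_n(h_n)-P(h_n)\big)\le\gamma_d.\tag{4}$$

We now drop the index $n$ and assume that $T$ is large. Constants do not depend on $n$, and $O(T^{-\infty})$ means $O(T^{-j})$ for every $j$. By (3), $\varepsilon\lambda(T)^{-1/2}\le\varepsilon^\eta T^C=O(T^{-\infty})$. So Lemma 9(2) gives
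$$|\mu(\mathcal T_PG)|\le O(T^{-\infty})\,\|G\|_{L^2}\tag{5}$$
uniformly over Schwartz fields $G$ with spectrum in $B_T$.

Let $\mu'$ be the restriction of $\mu$ to $\{|x|<T\}$. We use four lemmas, proved in Sections C.1–C.4.

**Lemma 10** (Light tails). *We have $\int\langle x\rangle^q\,d(\mu-\mu')=O(T^{-\infty})$, and $\mu'(\langle x\rangle^j)=O(1)$ for every $j$.*

**Lemma 11** (Weighted Cheeger inequality). *There is a constant $C$ such that every real Schwartz function $f$ satisfies*
$$\int\langle x\rangle^q\Big|f-p\int f\Big|\le C\int|\nabla f-bf|.$$

**Lemma 12** (Smoothed samples converge in total variation). *For each fixed $\varphi\in\mathcal B$, we have $\|\mu'*\varphi_T-p\int\varphi\|_{L^1}=O(1/T)$. Moreover,*
$$\int\langle x\rangle^q|\mu'*\rho_T-p|=o(1/T).$$

**Lemma 13** (Sharp smoothing error). *We have $\limsup_n T\,\mu'(h-h*\rho_T)\le\gamma_d$.*

By Lemma 10, $\mu$ has a finite $q$-th moment. Since $\rho$ is even,
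$$\mu(h)-P(h)=(\mu-\mu')(h)+\int h\,(\mu'*\rho_T-p)+\mu'(h-h*\rho_T).$$
The first two terms are $o(1/T)$ by Lemmas 10 and 12. Lemma 13 now gives (4). ∎

### C.1 Proof of Lemma 10: Light tails

The function $\mathcal T_Pg_0$ is bounded below, so $|\mu(\mathcal T_Pg_0)|\le\varepsilon\|g_0\|$. Consequently
$$\tau(R)=\int_{|x|\ge R}\mathcal T_Pg_0\,d\mu,\qquad R\ge R_0,$$
is nonincreasing and satisfies $\tau(R_0)=O(1)$.

Choose $\ell>0$ and a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=1$ on $(-\infty,0]$, $\zeta=0$ on $[\ell,\infty)$, and $M_1(\zeta)M_0(g_0)\le\frac12$. For $R_0\le R\le T$, put $G_R(x)=\zeta(|x|-R)\,g_0(x)$. We claim that
$$\mu(\mathcal T_PG_R)=O(T^{-\infty})\quad\text{uniformly in }R.\tag{6}$$

The field $G_R$ is supported in $B_{T+\ell}$, and by Lemma 9(1) each of its derivatives is bounded uniformly in $R$. So for every multi-index $\mathbf m$ and every $j$,
$$|\partial^{\mathbf m}\hat G_R(\omega)|\le C_{\mathbf m,j}\,T^{|\mathbf m|+d}\,|\omega|^{-j}.$$
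Take a smooth even $\chi$ with $\mathbf 1_{B_{1/2}}\le\chi\le\mathbf 1_{B_1}$, and split $G_R=G^\flat+G^\sharp$, where $\widehat{G^\flat}=\chi(\cdot/T)\hat G_R$.

Since $\|G^\flat\|_{L^2}\le CT^{d/2}$, (5) gives $\mu(\mathcal T_PG^\flat)=O(T^{-\infty})$. The spectrum of $G^\sharp$ lies in $\{|\omega|\ge T/2\}$. Fourier inversion and the last display therefore give
$$\sup_x\ \langle x\rangle^{a+1}\big(|G^\sharp|+|\nabla G^\sharp|\big)=O(T^{-\infty}).$$
As $|b(x)|\le C\langle x\rangle^{a+1}$, this proves (6).

Next, the product rule gives
$$\mathcal T_P(g_0-G_R)\ge\mathbf 1_{\{|x|\ge R+\ell\}}\,\mathcal T_Pg_0-\tfrac12\mathbf 1_{\{|x|\ge R\}}.$$
The left side has $\mu$-integral $O(T^{-\infty})$, and $\mu(|x|\ge R)\le\tau(R)$. Hence $\tau(R+\ell)\le\frac12\tau(R)+O(T^{-\infty})$. Iterating,
$$\int_{|x|\ge R}\langle x\rangle^q\,d\mu\le\tau(R)\le C\,2^{-R/\ell}+O(T^{-\infty}),\qquad R_0\le R\le T.$$
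Taking $R=T$ gives the first assertion. Integrating against $R^{j-1}dR$ over $[R_0,T]$ gives the second. ∎

### C.2 Proof of Lemma 11: Weighted Cheeger inequality

Let $t$ be the Lebesgue average of $f/p$ over $B_{R_0}$. Put $v=|f-tp|$ and $I=\int|\nabla f-bf|$, and note that $\nabla f-bf=p\nabla(f/p)$. On $B_{R_0}$ the density $p$ is bounded above and away from zero. So the $L^1$ Poincaré inequality on a ball gives $\int_{B_{R_0}}v\le CI$.

Since $v=p\,|f/p-t|$, we have $|\nabla v-bv|\le|\nabla f-bf|$ almost everywhere. Lemma 9(3) gives $\int v\,\mathcal T_Pg_0\le M_0(g_0)I$. Therefore
$$\int\langle x\rangle^qv\le\int v\,\mathcal T_Pg_0+C\int_{B_{R_0}}v\le CI.$$
Finally, $|t-\int f|\le\int v\le CI$ and $P(\langle x\rangle^q)<\infty$, so we may replace $t$ by $\int f$. ∎

### C.3 Proof of Lemma 12: Smoothed samples converge in total variation

Let $f=\mu'*\varphi_T$, which is a Schwartz function. Write $\nabla f-bf=e+r$, where
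$$e=\nabla f-(b\mu')*\varphi_T,\qquad r(x)=\int\big(b(y)-b(x)\big)\varphi_T(x-y)\,\mu'(dy).$$

**Step 1: $\|e\|_{L^1}=O(T^{-\infty})$.** The $i$-th coordinate of $e(x)$ is $-\mu'(\mathcal T_PG_x)$, where $G_x(y)$ is $\varphi_T(x-y)$ times the $i$-th basis vector.

For $|x|\le2T$, we have $\|G_x\|_{L^2}\le CT^{d/2}$ and $M_0(\mathcal T_PG_x)\le CT^{d+a+1}$. So (5) and Lemma 10 give $e(x)=O(T^{-\infty})$ uniformly on this ball.

For $|x|>2T$ and $|y|<T$, we have $|x-y|\ge|x|/2$. Hence $|e(x)|\le C_jT^{d+a+1}(T|x|)^{-j}$ for every $j$. Integrating the two bounds proves the claim.

**Step 2: the first assertion.** Regularity gives
$$|b(y)-b(x)|\le C|x-y|\,\langle y\rangle^a\langle x-y\rangle^a.\tag{7}$$
Hence $\|r\|_{L^1}\le CT^{-1}\mu'(\langle y\rangle^a)\int\langle z\rangle^{a+1}|\varphi(z)|\,dz=O(1/T)$. Since $\int f=\int\varphi+O(T^{-\infty})$, Lemma 11 gives the first assertion. Lemma 10 also gives
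$$\int\langle x\rangle^j|\mu'*\varphi_T|=O(1)\quad\text{for every }j.\tag{8}$$

**Step 3: the second assertion.** Now let $\varphi=\rho$, so that $f\ge0$ and $f\to p$ in $L^1$. By Lemma 11 and Step 1, it suffices to show that $T\|r\|_{L^1}\to0$.

By Rademacher's theorem, $b$ is differentiable at almost every $x$. At such points put $\Delta(x,y)=b(y)-b(x)-\nabla b(x)(y-x)$. With $\psi(z)=z\rho(z)$,
$$T\,r(x)=-\nabla b(x)\,(\mu'*\psi_T)(x)+T\int\Delta(x,y)\rho_T(x-y)\,\mu'(dy).$$
The components of $\psi$ lie in $\mathcal B$ and have integral zero, so $\mu'*\psi_T\to0$ in $L^1$ by Step 2. By Cauchy–Schwarz and (8), the first term on the right tends to $0$ in $L^1$.

Fix $A\ge1$, and split the second term at $|x-y|=A/T$. Since $\Delta$ also obeys the bound (7), the part with $|x-y|>A/T$ has $L^1$ norm at most $C\int_{|z|>A}\langle z\rangle^{a+1}\rho(z)\,dz$, with $C$ independent of $A$.

The other part is bounded pointwise by $\theta_Tf$, where
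$$\theta_T(x)=T\sup_{|y-x|\le A/T}|\Delta(x,y)|\le C_A\langle x\rangle^a,$$
and $\theta_T\to0$ almost everywhere. For any $R\ge1$,
$$\int\theta_Tf\le\int_{B_R}\theta_T\,p+C_A\langle R\rangle^a\|f-p\|_{L^1}+\frac{C_A}R\int\langle x\rangle^{a+1}f.$$
Let $n\to\infty$ and then $R\to\infty$. Dominated convergence and (8) give $\int\theta_Tf\to0$. Letting $A\to\infty$ completes the proof. ∎

### C.4 Proof of Lemma 13: Sharp smoothing error

Write $\mathcal Au=u-u*\rho$. If $M_1(u)\le1$, then $|\mathcal Au|\le m_1:=\int|y|\rho(y)\,dy$. Fix $\delta\in(0,\frac12)$ and $N>0$, and put
$$I_N=[0,N]^d,\qquad\mathbb T=\mathbb R^d/(2N\mathbb Z)^d,\qquad\Omega=\{\xi\in(\pi/N)\mathbb Z^d:0<|\xi|<1-\delta\}.$$

**Step 1: approximate cubature rules.** Let $\sigma$ be a finite positive measure on $\mathbb T$, and put $E=\sum_{\xi\in\Omega}|\hat\sigma(\xi)|$. We claim that every $1$-Lipschitz $U$ on $\mathbb T$ satisfies
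$$\sigma(\mathcal AU)\le\frac{\gamma_d}{1-\delta}\big(\sigma(\mathbb T)+E\big)+m_1E.\tag{9}$$
Add to $\sigma$ the measure with density $E-\sum_{\xi\in\Omega}\hat\sigma(\xi)e^{i\xi\cdot z}\ge0$ with respect to the uniform probability measure. The added mass is $E$, and the resulting measure $\tilde\sigma$ has vanishing Fourier coefficients on $\Omega$.

The frequencies of $U*\rho$ lie in $\Omega\cup\{0\}$, so $\tilde\sigma(\mathcal AU)=\tilde\sigma(U-\bar U)$. After dilating the torus by the factor $1-\delta$, Definition 2 bounds this by $\gamma_d\,\tilde\sigma(\mathbb T)/(1-\delta)$. Removing the added mass costs at most $m_1E$, which proves (9).

**Step 2: folding the test function.** Let $w=N^{-d}\mathbf 1_{I_N}*\rho_\delta$. This is a Schwartz probability density with spectrum in $B_{\delta/2}$. For $x\in\mathbb R^d$, let $H_x(z)=T\,h(x+z/T)$, which is $1$-Lipschitz. Since $(\mathcal AH_x)(T(y-x))=T(h-h*\rho_T)(y)$,
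$$T\mu'(h-h*\rho_T)=\iint(\mathcal AH_x)(T(y-x))\,w_T(y-x)\,\mu'(dy)\,dx.\tag{10}$$

Let $F(z)=(\operatorname{dist}(z_i,2N\mathbb Z))_{i\le d}$ and $U_x=H_x\circ F$. The function $U_x$ is $1$-Lipschitz, $2N$-periodic and even in each coordinate, and equal to $H_x$ on $I_N$. Hence, for every $x$,
$$|\mathcal AH_x-\mathcal AU_x|(z)\le D(z):=2\int|y|\rho(y)\,\mathbf 1\{z\notin I_N\text{ or }z-y\notin I_N\}\,dy.$$
By Fubini's theorem, replacing $H_x$ by $U_x$ in (10) changes the integral by at most $\int Dw$.

The density $w$ is that of $X+Y/\delta$, where $X$ is uniform on $I_N$ and $Y\sim\rho$ is independent of $X$. For fixed $Y$ and $y$, the probability that $X+Y/\delta$ or $X+Y/\delta-y$ leaves $I_N$ tends to zero as $N\to\infty$. By dominated convergence,
$$\int Dw\to0\quad\text{as }N\to\infty\text{ with }\delta\text{ fixed}.\tag{11}$$

**Step 3: folding the measure.** Define a positive measure $\sigma_x$ on $\mathbb T$ by
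$$\sigma_x(\Psi)=2^{-d}\sum_{S}\int\Psi\big(TS(y-x)\big)\,w_T(y-x)\,\mu'(dy),$$
where $S$ runs over the diagonal matrices with entries $\pm1$. Then $\int\sigma_x(\mathbb T)\,dx\le1$. Since $\rho$ is radial, $\mathcal AU_x$ is even in each coordinate. Step 2 therefore gives
$$T\mu'(h-h*\rho_T)\le\int\sigma_x(\mathcal AU_x)\,dx+\int Dw.\tag{12}$$

For $\xi\in\Omega$ we have $\hat\sigma_x(\xi)=(\mu'*\varphi^\xi_T)(x)$, where
$$\varphi^\xi(z)=w(-z)\prod_i\cos(\xi_iz_i).$$
The spectrum of $\varphi^\xi$ lies in $B_{|\xi|+\delta/2}$, so $\varphi^\xi\in\mathcal B$. Using again that $\rho$ is radial,
$$\int\varphi^\xi=\hat\rho(\xi/\delta)\,N^{-d}\prod_i\int_0^N\cos(\xi_it)\,dt=0,$$
because some $\xi_i$ is a nonzero multiple of $\pi/N$. By Lemma 12, $\int|\hat\sigma_x(\xi)|\,dx\to0$ for each $\xi$ in the finite set $\Omega$.

Inserting (9) into (12) now yields
$$\limsup_n\ T\mu'(h-h*\rho_T)\le\frac{\gamma_d}{1-\delta}+\int Dw.$$
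Let $N\to\infty$, using (11), and then let $\delta\to0$. ∎

## D Proof of Proposition 5: Targets and moments controlled by the IMQ KSD

**Sufficiency.** Choose $s\in(-\beta,\alpha-q)$. Elements of $\mathcal K^d$ have bounded divergence, so it suffices to find $g\in\mathcal K^d$ with $b(x)\cdot g(x)\ge C^{-1}|x|^{\alpha-s}$ for large $|x|$.

Suppose $G_j$ are Schwartz fields that are bounded in $L^2$ and have spectra in a common ball. By Lemma 9(2) and (3),
$$\|G_j(2^{-j}\cdot)\|\le C\,2^{-j(d/2+\beta)}\,2^{jd/2}=C\,2^{-j\beta}.$$
Since $s+\beta>0$, the series
$$g(x)=\sum_{j\ge j_0}2^{-sj}G_j(2^{-j}x)$$
converges in $\mathcal K^d$, and hence pointwise.

Under (i), take $j_0=0$ and $G_j(z)=-z\rho(z)$. Then $g(x)=-x\sum_j2^{-(s+1)j}\rho(2^{-j}x)$. All terms of the sum are nonnegative, and $\rho$ is bounded below near $0$. A single term with $2^j\asymp|x|$ therefore shows that the sum is at least $C^{-1}|x|^{-s-1}$ for large $|x|$. This gives the required bound.

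Under (ii), let $v=b/|b|$ outside a ball. Take a smooth $\psi\ge0$ that is supported in $\{\frac12\le|z|\le4\}$ and equals $1$ on $\{1\le|z|\le2\}$. For $j_0$ large, the fields $v_j(z)=\psi(z)v(2^jz)$, $j\ge j_0$, are uniformly bounded and uniformly Lipschitz. Put $G_j=v_j*\rho_A$ with $A\ge1$. Then
$$|G_j(z)-v_j(z)|\le CA^{-1}\langle z\rangle^{-s-1},$$
with $C$ independent of $A$ and $j$. This follows from the Lipschitz bound when $|z|\le8$, and from the decay of $\rho$ when $|z|>8$.

Summing over $j$, we find that $g(x)$ differs from $v(x)\sum_j2^{-sj}\psi(2^{-j}x)$ by at most $CA^{-1}|x|^{-s}$. The last sum is at least $|x|^{-s}$ for $|x|\ge2^{j_0}$. Taking $A$ large gives $b\cdot g\ge\frac12|b(x)|\,|x|^{-s}$ there, as required.

**Necessity.** Let $\upsilon_R$ be the uniform distribution on $B_R$, with $R\ge1$. The first two derivatives of $k$ are bounded by a multiple of $k$. The closed form of the KSD (GM, Proposition 2) therefore gives
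$$\mathcal S(\upsilon_R)^2=\iint\frac{\nabla_x\cdot\nabla_y\big(p(x)k(x,y)p(y)\big)}{p(x)p(y)}\,d\upsilon_R\,d\upsilon_R\le CR^{2\alpha}\iint|x-y|^{2\beta}\,d\upsilon_R\,d\upsilon_R\le CR^{2(\alpha+\beta)}.$$
The last step uses $2\beta>-d$.

Thus the functionals $g\mapsto R^{-q}\upsilon_R(\mathcal T_Pg)$ are uniformly bounded on $\mathcal K^d$. They tend to $0$ as $R\to\infty$ when $g$ is Schwartz, because $\mathcal T_Pg$ is then Lebesgue integrable. By density they tend to $0$ for every $g\in\mathcal K^d$. But (b) would give $\liminf_RR^{-q}\upsilon_R(\mathcal T_Pg_0)\ge d/(d+q)$. ∎

## E Proof of Theorem 6: The rate and the constant are optimal

Every measure $\mu$ constructed below has $\mu(|b|)<\infty$. By the strong law of large numbers in $\mathcal K^d$, its empirical measures $Q_m$ satisfy $\mathcal S(Q_m)\to\mathcal S(\mu)$ almost surely. Also $d_{BL}(Q_m,\mu)\to0$ almost surely. Replacing $\varepsilon$ by $\varepsilon/2$ does not affect the asymptotics, so the claim about finite samples follows from (a) and (b).

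### E.1 The rate

Let $B=B_{c/16}$ and $n\ge1$. The functions $\mathcal T_PG$, where $G$ is a polynomial field of degree at most $n$, span a space of dimension at most $d(n+1)^d$. By Carathéodory's theorem there is a positive measure $\sigma_n$, supported on a set $X_n\subset B$ of at most $d(n+1)^d+1$ points, that agrees with $P|_B$ on this space and on constants. Put $\mu_n=\sigma_n+P|_{B^c}$.

Let $\|g\|\le1$, and let $G$ be its Taylor polynomial of degree $n$ at $0$. Lemma 9(1) with $s=c/4$ gives $|g-G|+|\nabla(g-G)|\le C(n+1)4^{-n}$ on $B$. Since $P(\mathcal T_Pg)=0$,
$$|\mu_n(\mathcal T_Pg)|=\big|(\sigma_n-P|_B)\big(\mathcal T_P(g-G)\big)\big|\le C2^{-n}.$$
Thus $\mathcal S(\mu_n)\le C2^{-n}$.

Now let $h=\frac12\min\{1,\operatorname{dist}(\cdot,X_n\cup B^c)\}$. Then $M_0(h)+M_1(h)\le1$ and $\mu_n(h)=0$. For a small fixed $t>0$, the balls of radius $t/n$ around the points of $X_n$ cover at most half the volume of $B_{c/32}$. On the rest of that ball, $h\ge t/(2n)$. Hence $d_{BL}(\mu_n,P)\ge P(h)\ge1/(Cn)$. Taking the least $n$ with $C2^{-n}\le\varepsilon$ proves (a).

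### E.2 The constant

Fix $\eta\in(0,\frac12)$, and choose a nearly optimal triple $(\Lambda,\nu,u)$ in Definition 2 with $\bar u=0$. Convolve $\nu$ with a Fejér kernel of high order, and mix in a small multiple of the uniform measure. We may then assume that $\nu$ has density $1+v>0$ with respect to the uniform probability measure, where $v$ is a trigonometric polynomial whose frequencies have modulus at least $1$, and that
$$\overline{uv}\ge(1-\eta)\gamma_d.$$
Put $h^T(x)=u(Tx)/(T+M_0(u))$, so that $M_0(h^T)+M_1(h^T)\le1$. We use the Riemann–Lebesgue lemma in the following form: $\int f(x)\Psi(Tx)\,dx\to\bar\Psi\int f$ whenever $f\in L^1$ and $\Psi$ is continuous and periodic.

**Targets with Fourier decay.** Let $\mu_T$ have density $p(x)(1+v(Tx))/Z_T$, where the normalizer $Z_T$ tends to $1$. In Lemma 9(3) we have $J(x)=Z_T^{-1}p(x)\,T(\nabla v)(Tx)$. So Lemma 9(4) gives $\mathcal S(\mu_T)\le C_sTe^{-sT}$ for each $s<c/2$. On the other hand,
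$$T\big(\mu_T(h^T)-P(h^T)\big)\to\overline{uv}.$$
For $0<s'<s$ and small $\varepsilon$, the choice $T=\log(1/\varepsilon)/s'$ gives $\mathcal S(\mu_T)\le\varepsilon$. The limit inferior in (b) is therefore at least $s'(1-\eta)\gamma_d$. Let $s'\uparrow c/2$ and $\eta\downarrow0$.

**Regular targets on the line.** Here $\hat p$ may decay slowly, so we first replace $p$ by a nearly band-limited amplitude.

Choose $R$ with $P([-R,R])\ge1-\eta$, and put $L=4ec/\eta$. Take a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-R-L,R+L]$. For large $T$, let $n=\lceil cT\rceil\le2cT$. Let $\chi^T$ be the convolution of $\chi$ with $n$ uniform densities on $[-L/n,L/n]$.

The functions $\chi^T$ take values in $[0,1]$ and are supported in a fixed compact interval $I$. They converge uniformly to $\chi$, and their derivatives of each order are bounded uniformly in $T$. Moreover,
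$$|\widehat{\chi^T}(\omega)|\le C\min\{1,(n/(L|\omega|))^n\},$$
which is at most $Ce^{-cT}$ when $|\omega|\ge\eta T/2$.

Choose a trigonometric polynomial $t$ with $(1-\eta)p\le t\le p$ on $I$, and put $F^T=\chi^Tt$. For large $T$,
$$|\widehat{F^T}|\le C\ \text{ everywhere},\qquad|\widehat{F^T}(\omega)|\le Ce^{-cT}\ \text{ for }|\omega|\ge\eta T.\tag{13}$$
The ratio $A^T=F^T/p$ takes values in $[0,1]$ and is supported in $I$. Its derivative is Lipschitz uniformly in $T$, because $b$ is locally Lipschitz. Define
$$f^T(x)=1+\int_{-\infty}^xA^T(y)\,Tv'(Ty)\,dy.$$
Since $v$ has a bounded primitive, two integrations by parts give
$$f^T(x)=1+A^T(x)v(Tx)+O(1/T)$$
uniformly in $x$. Thus $f^T$ is bounded and positive for large $T$, and $Z_T=P(f^T)\to1$.

Let $\mu_T$ have density $pf^T/Z_T$. In Lemma 9(3) we now have $J(x)=Z_T^{-1}F^T(x)\,Tv'(Tx)$ exactly. By (13), for each $s<c/2$,
$$\mathcal S(\mu_T)^2\le CT^2\Big(e^{-2cT}+\int_{|\omega|\ge(1-\eta)T}\lambda(|\omega|)\,d\omega\Big)\le C_sT^2e^{-2s(1-\eta)T}.$$
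On the other hand,
$$T\big(\mu_T(h^T)-P(h^T)\big)\to\overline{uv}\int\chi t\ge(1-\eta)^3\gamma_1.$$
As before, the limit inferior in (b) is at least $(1-\eta)^4c\gamma_1/2$. Let $\eta\downarrow0$. ∎

## F Proof of Proposition 7: The rate fails for Hölder scores

Let $L_1=2$, $L_{j+1}=\exp(L_j^2)$, and $a_j=L_j^{-\vartheta}$. Define
$$p(x)\propto\exp\Big(-\frac{x^2}2+\sum_i\frac{a_i}{L_i}\sin L_ix\Big),\qquad b(x)=-x+\sum_ia_i\cos L_ix.$$
The lacunary series in $b$ is bounded and $\vartheta$-Hölder. Let $\mu_j$ have density proportional to $f_j=\psi_j\,(1+\cos L_jx)$, where
$$\psi_j(x)=\exp\Big(-\frac{x^2}2+\frac{a_jx}2+\sum_{i<j}\frac{a_i}{L_i}\sin L_ix\Big).$$
The tilt $a_jx/2$ is chosen to cancel the non-oscillating term in $f_j'-bf_j$. Indeed,
$$f_j'-bf_j=-\psi_j\Big(\frac{a_j}2\cos L_jx+\frac{a_j}2\cos2L_jx+L_j\sin L_jx\Big)-f_j\sum_{i>j}a_i\cos L_ix.$$
The last term has $L^1$ norm $O(e^{-\vartheta L_j^2})$.

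Put $s=c/4$. The function $\psi_j$ is entire, and shifting the contour gives
$$|\hat\psi_j(\omega)|\le C\exp(Ce^{sL_{j-1}})\,e^{-s|\omega|}=e^{o(L_j)}e^{-s|\omega|}.$$
The normalizers $\int f_j$ converge to a positive limit. So claims 3 and 4 of Lemma 9 give $\mathcal S(\mu_j)\le\varepsilon_j:=e^{-sL_j/2}$ for large $j$.

Up to a constant factor, $\psi_j=p\,e^{a_jx/2}(1+O(1/L_j))$ uniformly in $x$. Integration by parts gives $\int h\,\psi_j\cos(L_jx)\,dx=O(1/L_j)$ for $h=1$ and for $h=\tanh$. Therefore, with $Z\sim P$,
$$\mu_j(\tanh)-P(\tanh)=\frac{a_j}2\operatorname{Cov}(Z,\tanh Z)+O(a_j^2+1/L_j).$$
The covariance is positive, and the remainder is $o(a_j)$. Hence, for large $j$,
$$\mathcal E_{BL}(\varepsilon_j)\ge a_j/C\ge(\log(1/\varepsilon_j))^{-\vartheta}/C'.\qquad∎$$
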